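\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\g}{\mathfrak g}
\newcommand{\e}{\epsilon}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of controllability beyond bilinear models]
{Controllability beyond bilinear models: \\ a short proof on compact connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a right invariant system on a compact connected Lie group in which
linearly independent real functionals of one piecewise constant control
multiply fixed coupling operators. Turinici's criterion says that the system is
exactly controllable if and only if these operators generate the Lie algebra of
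the group. We give a short proof. A basis of the Lie algebra is obtained by
conjugating the available generators by reachable states, and the inverses
needed for these conjugations are replaced by nonnegative powers. One
application of the inverse function theorem then shows that a neighborhood of
the identity is reachable. No accessibility theorem and no density argument is
needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Background on laser control of quantum systems}

A shaped laser pulse can steer a molecule toward a prescribed state, and the
search for such a pulse is a problem of control theory~\cite{JR}. Before
searching, one wants to know which states can be reached at all. For a system
with finitely many levels and a Hamiltonian $H_0+\e(t)\mu$ that is affine in the
field $\e(t)$, the answer is read from the Lie algebra generated by $iH_0$ and
$i\mu$~\cite{JS,RSDRP,AD}.

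In strong fields, polarizability and higher order effects add terms in
$\e(t)^2$, $\e(t)^3,\dots$ to the Hamiltonian. Their amplitudes cannot be chosen
separately, since one field determines them all. Turinici~\cite[Theorem~3.2]{T}
showed that on a compact connected Lie group this constraint does not affect
controllability, provided the amplitudes are linearly independent as functions
of the field.

This note gives a simpler proof of that theorem, under the same hypotheses.
Section~\ref{sec:background} fixes the setting and reviews earlier proofs.
The whole proof is in Section~\ref{sec:criterion}, and
Section~\ref{sec:applications} returns to quantum systems.

\section{Background on Lie algebra criteria}\label{sec:background}

\subsection{Right invariant systems}

Let $G$ be a Lie group with identity $I$ and Lie algebra $\g$. Let
$B_1,\dots,B_L\in\g$, let $V$ be any set, and let $F_1,\dots,F_L:V\to\RR$ be
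arbitrary functions. We study the system
\begin{equation}\label{eq:system}
\frac{dx(t)}{dt}=M(\e(t))\,x(t),\qquad M(v)=\sum_{k=1}^L F_k(v)B_k .
\end{equation}
The control $\e:[0,T]\to V$ is piecewise constant, with finitely many pieces,
and the final time $T$ is free. The functionals are \emph{linearly independent}
if no nontrivial real combination of them vanishes on all of $V$. We denote by
$\LL\subset\g$ the Lie algebra generated by $B_1,\dots,B_L$.

Holding the value $v$ for a time $t$ multiplies the state on the left by
$e^{tM(v)}$. The set of states reachable from $I$ is therefore
\[
\R=\{e^{t_rM(v_r)}\cdots e^{t_1M(v_1)}\ ;\ r\ge 0,\ t_i\ge0,\ v_i\in V\}.
\]
It contains $I$ and is closed under products. The set reachable from $y\in G$ is
$\R y$.

\begin{defn}
The system~\eqref{eq:system} is \emph{exactly controllable} if every state can be
reached from every state, that is, if $\R=G$.
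\end{defn}

We write $gXg^{-1}$ for the adjoint action of $g\in G$ on $X\in\g$, whether or
not $G$ is a matrix group. Besides the inverse function theorem, the proof uses
three textbook facts.
\begin{enumerate}
\item[(a)] One has $ge^Xg^{-1}=e^{gXg^{-1}}$ and
$\frac{d}{dt}\big|_{t=0}\,e^{tX}Ye^{-tX}=[X,Y]$.
\item[(b)] By the Jacobi identity, $\LL$ is spanned by the $B_k$ and the nested
brackets $[B_{k_1},[B_{k_2},\dots[B_{k_{r-1}},B_{k_r}]\dots]]$.
\item[(c)] The subalgebra $\LL$ is the Lie algebra of a connected immersed Lie
subgroup $G_\LL$, not necessarily closed, which contains $e^X$ for every
$X\in\LL$ (see~\cite[Theorems~3.19 and~3.32]{Wa}).
\end{enumerate}
In Section~\ref{sec:criterion}, fact (c) serves only for the necessity of the
criterion.

\subsection{Earlier proofs}

The difficulty is to show that $\LL=\g$ gives $\R=G$ exactly, although time only
runs forward. For controls that enter affinely this is due to Jurdjevic and
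Sussmann~\cite{JS}. They show that $\R$ has nonempty interior, that it is dense
when $G$ is compact and connected, and that a dense semigroup with nonempty
interior is the whole group. The proof in~\cite{T} has the same plan. It obtains
density from the product formulas for sums and commutators, and an interior
point from the theorems of Chow, Baire and Sard together with analyticity.

There are shorter ways to an interior point. Krener~\cite{K} constructs
reachable submanifolds of increasing dimension. Benoist~\cite[Section~7.1]{B},
working with Zariski dense semigroups, accumulates conjugated tangent directions
along the successive factors of a product. Either construction can be followed
by a second argument, showing that a nonempty open subsemigroup of a compact
group is a subgroup (see Wright~\cite{Wr}).

The closest earlier proof is that of D'Alessandro~\cite{DA2}, who already allows
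a nonlinear dependence on the control and who draws on Weaver~\cite{We}. It has
four stages. Density of $\R$ is deduced from the result of~\cite{JS} that the
group is generated when times of both signs are allowed. A basis of conjugates
of the generators is taken from the inductive construction in~\cite{DA1}.
Density is then used to produce a product of reachable factors with nonzero
Jacobian. Finally, the resulting open set is moved to the identity by recurrence.

We take from~\cite{DA1,DA2,We} the use of conjugates and of the Jacobian of a
product, and from~\cite{JS} the fact that in a compact group $a^{-1}$ is a limit
of nonnegative powers of $a$. The simplification comes from two observations.
First, the conjugating elements can be taken in $\R$. The only elements that
have to be approximated are then inverses of reachable states, and their own
powers do this, so density is not needed. Second, if these inverses are treated
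as parameters in the inverse function theorem, the open set one obtains already
contains the identity. Any basis extracted from these conjugates will do, in any
order, so there is no inductive construction either.

\section{The criterion for non linear couplings}\label{sec:criterion}

We begin with a local statement. The full criterion follows from it by
connectedness.

\begin{thm}\label{thm:local}
Let $G$ be a compact Lie group and let $F_1,\dots,F_L$ be linearly independent.
If $\LL=\g$, then $\R$ contains a neighborhood of $I$.
\end{thm}

\begin{proof}
\emph{Step 1: conjugates span.} The vectors $(F_1(v),\dots,F_L(v))$, $v\in V$,
span $\RR^L$, because a nonzero vector orthogonal to all of them would be a
linear relation between the $F_k$. So each $B_k$ is a linear combination of the
$M(v)$. The space
\[
W=\operatorname{span}\{sM(v)s^{-1}\ ;\ s\in\R,\ v\in V\}
\]
thus contains every $B_k$. Since $\R$ is closed under products, $W$ is stable
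under conjugation by $e^{tM(v)}$ for $t\ge0$. Differentiating at $t=0^+$ gives
$[M(v),W]\subset W$, hence $[B_k,W]\subset W$ for all $k$. By (b),
$W\supset\LL$.

\emph{Step 2: powers replace inverses.} As $\LL=\g$, Step 1 gives a basis
$X_j=s_jM_js_j^{-1}$, $j=1,\dots,n$, of $\g$, with $s_j\in\R$ and $M_j=M(v_j)$.
Put $a_j=s_je^{M_j}\in\R$ and $a=(a_1,\dots,a_n)\in G^n$. For $t\in(-1,1)^n$ and
$b\in G^n$ define
\begin{equation}\label{eq:Phi}
\Phi(t,b)=\bigl(s_1e^{(1+t_1)M_1}b_1\bigr)\cdots\bigl(s_ne^{(1+t_n)M_n}b_n\bigr).
\end{equation}
By (a),
\begin{equation}\label{eq:chart}
\Phi(t,a^{-1})=e^{t_1X_1}\cdots e^{t_nX_n}.
\end{equation}
At $t=0$ this equals $I$, and its partial derivatives form the basis
$X_1,\dots,X_n$. Hence the differential of $(t,b)\mapsto(\Phi(t,b),b)$ at
$(0,a^{-1})$ is block triangular and invertible. By the inverse function theorem,
the image of this map contains a neighborhood $\Omega\times\Omega'$ of
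$(I,a^{-1})$.

Since $G^n$ is compact, $a^{m_i}$ converges for some integers
$0<m_1<m_2<\cdots$, and then $a^{m_{i+1}-m_i-1}\to a^{-1}$. So $a^m\in\Omega'$
for some integer $m\ge0$. Every point of $\Omega$ is therefore of the form
$\Phi(t,a^m)$ with $t\in(-1,1)^n$. Its factors $s_j$, $e^{(1+t_j)M_j}$ and
$a_j^m$ all belong to $\R$. Thus $\Omega\subset\R$.
\end{proof}

\begin{thm}[{\cite[Theorem~3.2]{T}}]\label{thm:main}
Let $G$ be a compact connected Lie group, $V$ any set, and
$F_1,\dots,F_L:V\to\RR$ linearly independent. The system~\eqref{eq:system}, with
piecewise constant controls taking values in $V$, is exactly controllable if and
only if $B_1,\dots,B_L$ generate the Lie algebra $\g$.
\end{thm}

\begin{proof}
Suppose $\LL=\g$. By Theorem~\ref{thm:local}, $\R$ contains an open neighborhood
$\Omega$ of $I$, which we shrink so that $\Omega=\Omega^{-1}$. Then
$\bigcup_{p\ge1}\Omega^p\subset\R$ is an open subgroup of $G$. Its cosets are
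open and $G$ is connected, so this subgroup is $G$.

Suppose $\LL\ne\g$. Every $M(v)$ lies in $\LL$, so $\R\subset G_\LL$ by (c). The
connected immersed subgroup $G_\LL$ is a countable union of submanifolds of
dimension $\dim\LL<\dim G$. It has measure zero, so $\R\neq G$.
\end{proof}

\begin{rem}
When $\LL=\g$, compactness gives $G=\Omega^p$ for some $p$. In $\Phi(t,a^m)$ only
the $n$ durations $1+t_j\in(0,2)$ depend on the target. Hence one fixed finite
sequence of control values reaches every target, in bounded total time, by
adjusting durations alone. In particular we recover the uniform bound on the
number of switchings proved in~\cite{DA1}.
\end{rem}

\section{Applications to quantum systems}\label{sec:applications}

We now derive controllability criteria for mixed and pure states. Such criteria
are known~\cite{AD,T}, and nothing in this section is needed for
Theorem~\ref{thm:main}. Let $N\ge2$, let $H_0,\mu_1,\dots,\mu_L$ be Hermitian
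$N\times N$ matrices, and put
\[
H(v)=H_0+F_1(v)\mu_1+\dots+F_L(v)\mu_L .
\]
Controls remain piecewise constant. The propagator solves a system of the
form~\eqref{eq:system} on $U(N)$, with $M(v)=-iH(v)$ and functionals
$1,F_1,\dots,F_L$. Here $\LL$ is generated by $iH_0,i\mu_1,\dots,i\mu_L$.

\subsection{Density matrices}

A density matrix is a positive semidefinite matrix of trace one. It evolves by
$i\dot\rho=[H(\e(t)),\rho]$, so the states reachable from $\rho$ are the
$s\rho s^{-1}$ with $s\in\R$. The system is \emph{density matrix controllable} if
every density matrix can be steered to every matrix unitarily equivalent to it.

\begin{thm}
Let $1,F_1,\dots,F_L$ be linearly independent. The system is density matrix
controllable if and only if $\LL\supset su(N)$. This means $\LL=su(N)$ when
$H_0,\mu_1,\dots,\mu_L$ are all traceless, and $\LL=u(N)$ otherwise.
\end{thm}

\begin{proof}
The last sentence holds because $su(N)$ is a subalgebra of codimension one in
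$u(N)$. If $\LL\supset su(N)$, Theorem~\ref{thm:main} applied to $SU(N)$ or
$U(N)$ gives $\R\supset SU(N)$. This suffices, since every unitary matrix is a
scalar multiple of an element of $SU(N)$.

Conversely, assume controllability, and let $X\in\LL$ and $g\in U(N)$. There are
real numbers $\alpha$ and $\beta\ne0$ such that $\rho=\alpha I+\beta iX$ is a
density matrix. Choose $s\in\R\subset G_\LL$ with $s\rho s^{-1}=g\rho g^{-1}$.
Then $gXg^{-1}=sXs^{-1}\in\LL$, so $\LL$ is an ideal of $u(N)$ by (a). It
contains a nonscalar matrix, since otherwise no density matrix would move. This
matrix has a nonzero bracket with some element of $u(N)$. So $\LL\cap su(N)$ is a
nonzero ideal of the simple Lie algebra $su(N)$, and equals $su(N)$.
\end{proof}

\subsection{Wave functions}

A wave function evolves by $i\dot c=H(\e(t))c$ on the unit sphere $S_N$ of
$\CC^N$, which has real dimension $2N-1$. The system is \emph{wave function
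controllable} if $\R c=S_N$ for all $c\in S_N$. The map~\eqref{eq:Phi} handles
this case too, once the initial state is added to the parameters.

\begin{thm}
Let $1,F_1,\dots,F_L$ be linearly independent and fix $c\in S_N$. The system is
wave function controllable if and only if the real vector space
$\LL c=\{Xc\ ;\ X\in\LL\}$ has dimension $2N-1$.
\end{thm}

\begin{proof}
The orbit $G_\LL c$ contains $\R c$ and is a connected immersed submanifold of
$S_N$ of dimension $\dim\LL c$. If this dimension is less than $2N-1$, the orbit
has measure zero and controllability fails.

Suppose the dimension is $2N-1$. The orbit then contains a ball of $S_N$ around
$c$. As $G_\LL$ acts by isometries, it contains a ball of the same radius around
each of its points. It is therefore open and closed, and equals $S_N$. Every
$z\in S_N$ is thus $gc$ for some $g\in G_\LL$, and $\LL z=g\LL c$ is the whole
tangent space at $z$.

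Fix $z$. Step 1 in the proof of Theorem~\ref{thm:local} gives $W\supset\LL$ with
no assumption on $\LL$. So we can choose $n=2N-1$ conjugates
$X_j=s_jM_js_j^{-1}$, with $s_j\in\R$ and $M_j=M(v_j)$, such that the $X_jz$ form
a basis of this tangent space. Define $a$ and $\Phi$ as in Step 2.
By~\eqref{eq:chart}, the map
\[
(t,b,y)\longmapsto(\Phi(t,b)y,\,b,\,y),\qquad y\in S_N,
\]
has invertible differential at $(0,a^{-1},z)$. Its image contains a neighborhood
$O\times\Omega'\times O$ of $(z,a^{-1},z)$. Taking $b=a^m\in\Omega'$ with
$m\ge0$, we see that every point of $O$ can be steered to every point of $O$. The
classes of the equivalence relation of mutual reachability are therefore open.
Since $S_N$ is connected, there is only one class.
\end{proof}

\begin{rem}
For the polynomial Hamiltonian $H_0+\e\mu_1+\dots+\e^L\mu_L$, the independence
hypothesis of both theorems holds as soon as $V\subset\RR$ has at least $L+1$
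points, because a nonzero polynomial of degree at most $L$ has at most $L$ roots.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AD} F.~Albertini and D.~D'Alessandro, \emph{Notions of controllability
for bilinear multilevel quantum systems}, IEEE Trans. Automat. Control
\textbf{48} (2003), 1399--1403.

\bibitem{B} Y.~Benoist, \emph{Propri\'et\'es asymptotiques des groupes
lin\'eaires}, Geom. Funct. Anal. \textbf{7} (1997), 1--47. English translation
by I.~Smilga, arXiv:1811.06009.

\bibitem{DA1} D.~D'Alessandro, \emph{Uniform finite generation of compact Lie
groups}, Systems Control Lett. \textbf{47} (2002), 87--90. See also
arXiv:quant-ph/0111133.

\bibitem{DA2} D.~D'Alessandro, \emph{The Lie algebra rank condition for
non-bilinear quantum systems}, arXiv:quant-ph/0301144 (2003).

\bibitem{JR} R.~S.~Judson and H.~Rabitz, \emph{Teaching lasers to control
molecules}, Phys. Rev. Lett. \textbf{68} (1992), 1500--1503.

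\bibitem{JS} V.~Jurdjevic and H.~J.~Sussmann, \emph{Control systems on Lie
groups}, J. Differential Equations \textbf{12} (1972), 313--329.

\bibitem{K} A.~J.~Krener, \emph{A generalization of Chow's theorem and the
bang-bang theorem to nonlinear control problems}, SIAM J. Control \textbf{12}
(1974), 43--52.

\bibitem{RSDRP} V.~Ramakrishna, M.~V.~Salapaka, M.~Dahleh, H.~Rabitz and
A.~Peirce, \emph{Controllability of molecular systems}, Phys. Rev. A \textbf{51}
(1995), 960--966.

\bibitem{T} G.~Turinici, \emph{Beyond bilinear controllability: applications to
quantum control}, arXiv:0808.1840.

\bibitem{Wa} F.~W.~Warner, \emph{Foundations of Differentiable Manifolds and Lie
Groups}, Graduate Texts in Mathematics 94, Springer, 1983.

\bibitem{We} N.~Weaver, \emph{On the universality of almost every quantum logic
gate}, J. Math. Phys. \textbf{41} (2000), 240--243.

\bibitem{Wr} F.~B.~Wright, \emph{Semigroups in compact groups}, Proc. Amer. Math.
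Soc. \textbf{7} (1956), 309--311.

\end{thebibliography}

\end{document}
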